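# A Short Proof of the Minimax Regret Upper Bound in Contextual Dynamic Pricing with General Valuation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual dynamic pricing, a seller sees a covariate, names a price, and learns only whether a sale took place. For bounded valuations and an unknown Lipschitz noise distribution, Gong, You and Zhang showed that a layered upper-confidence-bound policy has regret $\tilde{\mathcal O}(\rho^{1/3}T^{2/3})$, where $\rho$ is the complexity parameter of a regression oracle. We give a short proof for the same policy, with the same assumptions and success probability. We compare the policy's indices with a pessimistic version of the revenue. For this benchmark, the best price survives every layer coarser than the estimation error, and the finer layers need no analysis. The only concentration result used is Hoeffding's inequality for independent coin flips. The proof also removes logarithmic factors from the bound and shows that a single layer would suffice.

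## 1 Introduction

A seller who prices from customer features must learn how the features determine the mean valuation, and how valuations scatter around that mean. Both must be inferred from purchase decisions. A natural policy first estimates the mean and then treats offsets from the estimate as the arms of a bandit. The difficulty is that the estimation error varies with the customer, so repeated uses of one arm have different sale probabilities.

The main theorem of Gong et al. (2024, Theorem 1) shows that such a policy attains the minimax rate $T^{2/3}$, up to logarithms, for general valuation classes. The policy knows neither the horizon nor the Lipschitz constant. It divides its data into layers of increasing precision and eliminates prices layer by layer. The proof takes nine lemmas. It argues conditional independence within layers, tracks the loss caused when the best remaining price is wrongly eliminated, and treats the last layer separately.

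We avoid all three steps. Every purchase indicator lies between two coin flips that do not involve the covariate. The lower coin defines a *guaranteed revenue* for each price. With high probability, the policy's index never falls below this revenue. In the coarse layers, it exceeds it by at most the elimination margin, so no wrong elimination occurs there. Every price that outlasts the coarse layers is already good enough.

### 1.1 Contributions

**The full theorem from three short lemmas.** We prove the upper bound for the original policy with its original tuning. The argument consists of one application of Hoeffding's inequality, one induction followed by a geometric sum, and a rounding step. It uses no lemma of the original paper. The matching lower bound is a separate result (Xu and Wang, 2022), which we do not revisit.

**Fewer logarithmic factors.** With price bound $B$, Lipschitz constant $L$ and confidence parameter $\delta$, we obtain
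$$
\mathrm{Reg}(T)=\mathcal O\Bigl(B\bigl[(1+L)\rho^{1/3}+\ln^{1/3}(T/\delta)\bigr]T^{2/3}\Bigr).
$$
The original argument has an extra factor $\ln T$ on the $L\rho^{1/3}$ term and an extra factor $\sqrt{\ln T}$ on the last term.

**One layer is enough.** The same bound holds when the policy simply posts the price with the largest index. For this variant, a single inequality replaces the induction (Section 5.1).

*Table 1: Treatment of the estimation error in proofs of the $T^{2/3}$ rate.*

| Proof | Setting | Treatment of the estimation error |
|---|---|---|
| Tullii et al. (2024) | Linear valuations, $L$ known | The policy widens its confidence intervals, then eliminates prices |
| Gong et al. (2024) | General class, $L$ unknown | The loss is propagated through all layers |
| Xu and Wang (2026) | Linear valuations, atoms allowed | The policy marks prices down; probing and redirected rounds are charged separately |
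| This paper | Setting and policy of Gong et al. (2024) | It is absorbed by the margin in coarse layers; fine layers are ignored |

### 1.2 Related Work

**Dynamic pricing.** Uniform-price exploration followed by upper confidence bounds (UCB) on a grid of offsets appears in Luo et al. (2022). Tullii et al. (2024) attain the optimal rate for Lipschitz noise by successive elimination, and their dyadic count of rounds resembles ours.

The closest recent argument is that of Xu and Wang (2026). They bracket the conditional sale probability of a marked-down price between two values of the noise survival function, and apply a martingale inequality at stopping times. Our inequality (2) is a pathwise form of their bracket, with the markdown appearing only in the analysis. Their theorem allows discontinuous noise distributions. It concerns a different policy, linear valuations bounded away from zero, and a known horizon, so neither theorem contains the other.

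Gong et al. (2026) extend layered pricing to Hölder-smooth demand with known smoothness constants. They use the fact that an observation's label is fixed before its outcome is seen, as we do. Rounding prices downward is classical (Kleinberg and Leighton, 2003).

**Contextual bandits.** Layered elimination is due to Auer (2002). Takemura et al. (2021) analyze it under unknown misspecification. Zhang et al. (2023) stop such an analysis at a layer determined by the suboptimality gap, while retaining an error that grows with the layer. Zhu et al. (2021) use nested candidate sets to disregard late stages of misspecified pure exploration.

Drawing each arm's randomness in advance is the reward-stack model of Lattimore and Szepesvári (2020, Section 4.6). Section 5.1 uses the standard optimism argument for UCB (Auer et al., 2002). Our contribution is to combine these devices with a benchmark for which the policy's existing margin absorbs the bias.

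### 1.3 Notation and organization

We write $[n]=\{1,\dots,n\}$, $\mathbb I\{\cdot\}$ for an indicator, and $\|\cdot\|_\infty$ for the supremum norm on the covariate space. Numbered results of Gong et al. (2024) refer to the arXiv version.

Sections 2 and 3 specify the model and the policy. Section 4 gives the regret analysis, and Section 5 discusses two features of the policy. The Appendix contains all proofs.

## 2 Problem Formulation

In round $t$, the seller observes a covariate $x_t\in\mathcal X$ and posts a price $p_t$. The customer has valuation $v_t=v^*(x_t)+\epsilon_t$, and the seller observes $y_t=\mathbb I\{v_t\ge p_t\}$. The covariates are i.i.d. The noises are i.i.d. with mean zero and distribution function $F$, and are independent of the covariates and of the seller's randomization. Neither $v^*$ nor $F$ is known.

Expected revenue and regret are
$$
\mathsf{Rev}_t(p)=p\bigl(1-F(p-v^*(x_t))\bigr),\qquad
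\mathrm{Reg}(T)=\sum_{t=1}^T\bigl[\mathsf{Rev}_t(p_t^*)-\mathsf{Rev}_t(p_t)\bigr],
$$
where $p_t^*$ maximizes $\mathsf{Rev}_t$ over $p\ge0$. The assumptions are those of Gong et al. (2024).

**Assumption 1 (Realizability).** A known class $\mathcal V$ contains $v^*$.

**Assumption 2 (Bounded Valuation).** For a known $B$ and some $B_\epsilon>0$, we have $|\epsilon_t|\le B_\epsilon$ and $B_\epsilon\le v^*\le B-B_\epsilon$.

**Assumption 3 (Lipschitz Continuity).** $F$ is $L$-Lipschitz on $\mathbb R$, where $L$ need not be known.

Valuations therefore lie in $[0,B]$. We may take $p_t^*\in[0,B]$, and the regret of each round lies in $[0,B]$. Also $BL\ge1$, because $F$ rises from $0$ to $1$ over an interval of length $2B_\epsilon\le B$.

## 3 The Algorithm

This section restates the policy of Gong et al. (2024) and introduces our benchmark. Fix $\delta\in(0,1/2)$.

### 3.1 Estimation of the Valuation Function

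If $p_t$ is uniform on $(0,B)$, then $\mathbb E[By_t\mid x_t]=\mathbb E[v_t\mid x_t]=v^*(x_t)$. Uniform prices thus supply valid input to the following oracle.

**Assumption 4 (Offline Regression Oracle).** From $n$ i.i.d. pairs $(x_t,y_t)$ with $\mathbb E[By_t\mid x_t]=v^*(x_t)$, the oracle computes $\hat v\in\mathcal V$ satisfying $\|\hat v-v^*\|_\infty\le\sqrt{\rho/n}$ with probability at least $1-\delta$. Here $\rho=\rho_{\mathcal V}(\delta)$ is known.

> **Algorithm 1 (Episodic pricing).** Post a uniform price in round $1$. Episode $k=1,2,\dots$ consists of the $\ell_k=2^{k-1}$ rounds $2^{k-1}+1,\dots,2^k$.
>
> 1. *Exploration phase.* Post independent uniform prices for $T_k^e=\min\{\ell_k,\lceil\ell_k^{2/3}\rho^{1/3}\rceil\}$ rounds.
> 2. *UCB phase.* If $H=\ell_k-T_k^e$ is positive, apply the oracle to these samples to obtain $\hat v$, and run Algorithm 2 for $H$ rounds.

Episodes with $\ell_k\le\rho$ only explore, which reproduces the original warm-up.

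### 3.2 Discretization and Layered Data Partitioning

A UCB phase of length $H$ uses the parameters
$$
N=\Bigl\lceil\bigl(H/\ln(H/\delta)\bigr)^{1/3}\Bigr\rceil,\qquad
S=\max\bigl\{1,\lceil\tfrac12\log_2H\rceil\bigr\},\qquad
\Lambda=\ln(2SNH/\delta)>1.
$$
Cut $[-\|\hat v\|_\infty,\,B+\|\hat v\|_\infty]$ into $N$ intervals of equal length $h$, with midpoints $m_1<\dots<m_N$. In round $t$, *arm* $j$ stands for the price $p_{t,j}=\hat v(x_t)+m_j$.

Outcomes are stored in initially empty *cells* $(s,j)$, one for each layer $s\in[S]$ and arm $j\in[N]$. Suppose cell $(s,j)$ holds $n\ge1$ outcomes at the start of round $t$, with average $w_{t,s}^j$. Its radius and index are
$$
r_{t,s}^j=\min\bigl\{1,\sqrt{2\Lambda/n}\bigr\},\qquad
U_{t,s}^j=p_{t,j}\,(w_{t,s}^j+r_{t,s}^j). \tag{1}
$$
An empty cell has average $0$ and infinite radius and index.

> **Algorithm 2 (Layered UCB).** In round $t$, let $\mathcal A_{t,1}=\{j:0<p_{t,j}<B\}$. Examine the layers $s=1,2,\dots$ until an arm is selected.
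>
> (a) If $s=S$, select an arm of $\mathcal A_{t,s}$ with the largest index $U_{t,s}^j$.
>
> (b) Otherwise, if some $j\in\mathcal A_{t,s}$ has $p_{t,j}r_{t,s}^j>B2^{-s}$, select any such arm.
>
> (c) Otherwise, continue with $\mathcal A_{t,s+1}=\{j\in\mathcal A_{t,s}:U_{t,s}^j\ge\max_{i\in\mathcal A_{t,s}}U_{t,s}^i-B2^{1-s}\}$.
>
> If arm $j_t$ is selected at layer $s_t$, post $p_t=p_{t,j_t}$ and store $y_t$ in cell $(s_t,j_t)$.

**Remark 1 (Boundary cases).** We have made three boundary cases explicit. We take $S=1$ when $H=1$. If $\mathcal A_{t,1}$ is empty, the seller posts any price in $[0,B]$ and stores nothing. Finally, we pair the infinite index of an empty cell with an infinite radius; see Section 5.2.

### 3.3 Guaranteed Revenue

Fix a UCB phase, number its rounds $1,\dots,H$, and condition on everything before it. Let $\eta\ge\|\hat v-v^*\|_\infty$ be a fixed number. Arm $j$ sells exactly when $\epsilon_t\ge m_j+\hat v(x_t)-v^*(x_t)$. Hence, whenever it is played,
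$$
\mathbb I\{\epsilon_t\ge m_j+\eta\}\ \le\ y_t\ \le\ \mathbb I\{\epsilon_t\ge m_j-\eta\}. \tag{2}
$$
The left side has mean $\xi_j=1-F(m_j+\eta)$, and the right side has mean at most $\xi_j+2L\eta$. Define the *guaranteed revenue* of an arm $j\in\mathcal A_{t,1}$ by
$$
G_{t,j}=p_{t,j}\,\xi_j\ \le\ \mathsf{Rev}_t(p_{t,j}).
$$

**Lemma 1.** *With probability at least $1-\delta$, for all $t\in[H]$, $s\in[S]$ and $j\in\mathcal A_{t,1}$,*
$$
G_{t,j}\ \le\ U_{t,s}^j\ \le\ G_{t,j}+2\max\bigl\{p_{t,j}r_{t,s}^j,\ 4BL\eta\bigr\}. \tag{3}
$$

Call this event $\Gamma$. The lower bound in (3) has no bias term. In the upper bound, the radius is twice what Hoeffding's inequality requires, and the surplus covers a small bias.

## 4 Regret Analysis

Within the phase, let $G_t^*=\max_{j\in\mathcal A_{t,1}}G_{t,j}$ and $\Delta_t=G_t^*-G_{t,j_t}$. Set both to zero if $\mathcal A_{t,1}$ is empty. Since true revenue is at least guaranteed revenue,
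$$
\mathsf{Rev}_t(p_t^*)-\mathsf{Rev}_t(p_t)\ \le\
\underbrace{\Delta_t}_{\text{learning regret}}+
\underbrace{\mathsf{Rev}_t(p_t^*)-G_t^*}_{\text{discretization regret}}. \tag{4}
$$

### 4.1 Learning Regret

Suppose step (c) is executed at a layer with $2^{-s}\ge4L\eta$. By (3), each index exceeds its guaranteed revenue by between $0$ and $B2^{1-s}$. This is exactly the elimination margin, so the best arm survives and all survivors are nearly as good. Later layers can only choose among these survivors.

**Lemma 2.** *On $\Gamma$,*
$$
\sum_{t=1}^H\Delta_t\le40B\sqrt{NH\Lambda}+32BL\eta H.
$$

**Remark 2 (Comparison with the original proof).** Lemma 2 replaces Lemmas 2–5 and 9–11 of Gong et al. (2024). Their comparison arm may change at each layer, at a cost of order $BL\eta$ each time, which produces an extra factor $\ln H$. Our comparison arm stays fixed throughout the round.

### 4.2 Discretization Regret

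Lowering a price never loses a sale. Lowering $p_t^*$ by $2\eta$ and rounding down to the grid therefore costs no more than the price reduction itself.

**Lemma 3.** *In every round of the phase,*
$$
\mathsf{Rev}_t(p_t^*)-G_t^*\le h+2\eta\le3B/N+4BL\eta.
$$

### 4.3 Regret Upper Bound

Adding the two bounds and summing over episodes gives the result.

**Theorem 1.** *Let $T\ge2$ and $0<\delta<1/(2\lceil\log_2T\rceil)$. Under Assumptions 1–4, with probability at least $1-2\delta\lceil\log_2T\rceil$, Algorithm 1 satisfies*
$$
\mathrm{Reg}(T)\le3B\Bigl[(1+36L)\,\rho_{\mathcal V}^{1/3}(\delta)+102\ln^{1/3}(T/\delta)\Bigr]T^{2/3}.
$$

With the normalization $\rho_{\mathcal V}(\delta)\ge1$, also used by Gong et al. (2024), this is their bound $\tilde{\mathcal O}\bigl(\rho_{\mathcal V}^{1/3}(\delta)T^{2/3}\bigr)$. In their statement, Assumption 4 enters through the definition of the algorithm.

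## 5 Discussions

### 5.1 A Single Layer

Lemma 1 does not depend on the rule that selects cells, so the layers play no part in concentration. With $S=1$, Algorithm 2 keeps one average per arm and posts the price with the largest index.

**Corollary 1.** *Theorem 1 remains true if every UCB phase uses $S=1$.*

Readers who want only a policy with this guarantee can therefore skip the proof of Lemma 2.

### 5.2 Empty Cells

Gong et al. (2024) give an empty cell an infinite index, while their radius formula involves division by zero there. Our proofs hold unchanged whether that radius is read as $\infty$ or as $1$, provided the index is computed from it by (1).

Combining radius $1$ with an infinite index would not work. Take a single covariate, valuations in $[3B/4,B]$, and a long phase. Arms priced at most $B/2$ would never be selected at layer $1$, so their indices there would stay infinite. Step (c) would then remove every higher price, causing linear regret.

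## 6 Conclusion

Measured against guaranteed revenue, the layered policy behaves like an ordinary elimination algorithm down to the resolution of its valuation estimate. Its behavior beyond that resolution does not affect the bound. This gives an elementary proof of the $\tilde{\mathcal O}(\rho^{1/3}T^{2/3})$ guarantee with explicit constants. The argument does not address whether the dependence on $\rho$ is optimal.

## References

- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research* 3, 397–422.
- P. Auer, N. Cesa-Bianchi and P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 235–256.
- X. Gong, W. You and J. Zhang (2024). Minimax optimality in contextual dynamic pricing with general valuation models. arXiv:2406.17184. Published in *Operations Research* 74(2), 879–897, 2026.
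- X. Gong, Z. Zhang, Z. Miao and J. Zhang (2026). Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.
- R. Kleinberg and T. Leighton (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- Y. Luo, W. W. Sun and Y. Liu (2022). Contextual dynamic pricing with unknown noise: Explore-then-UCB strategy and improved regrets. *NeurIPS*.
- K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura and K. Kawarabayashi (2021). A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*, PMLR 130, 3367–3375.
- M. Tullii, S. Gaucher, N. Merlis and V. Perchet (2024). Improved algorithms for contextual dynamic pricing. *NeurIPS*. arXiv:2406.11316.
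- J. Xu and Y.-X. Wang (2022). Towards agnostic feature-based dynamic pricing: Linear policies vs linear valuation with unknown noise. *AISTATS*. arXiv:2201.11341.
- J. Xu and Y.-X. Wang (2026). Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.
- W. Zhang, J. He, Z. Fan and Q. Gu (2023). On the interplay between misspecification and sub-optimality gap in linear contextual bandits. arXiv:2303.09390.
- Y. Zhu, J. Katz-Samuels and R. Nowak (2021). Near instance optimal model selection for pure exploration linear bandits. arXiv:2109.05131.

# Appendix

## A Proofs

### A.1 Proofs for Section 3

We use the inequality of Hoeffding (1963). If $\bar X$ is the average of $n$ i.i.d. Bernoulli variables with mean $\mu$, and $a>0$, then each of $\mathbb P(\bar X-\mu\ge a)$ and $\mathbb P(\mu-\bar X\ge a)$ is at most $e^{-2na^2}$.

**Proof of Lemma 1.** Give each cell its own list of $H$ independent draws from $F$. Let the $i$-th round stored in a cell use the $i$-th entry of that list as its noise. A cell is selected without reference to unused entries, so each round's noise still has law $F$ given the past, the covariate and the selection. The law of the run is therefore unchanged.

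Along each list, each of the two outer indicators in (2) forms an i.i.d. Bernoulli sequence. Apply Hoeffding's inequality to the first $n$ entries with $a_n=\sqrt{\Lambda/(2n)}$, using the lower tail for the left indicator and the upper tail for the right one. Over all cells and all $n\in[H]$, the total failure probability is at most $2SNHe^{-\Lambda}=\delta$. Outside this failure event, (2) shows that whenever a cell $(s,j)$ holds $n\ge1$ outcomes, their average $w$ satisfies
$$
\xi_j-a_n\le w\le\xi_j+2L\eta+a_n.
$$
If the cell's radius $r$ is less than $1$, then $r=2a_n$, and
$$
\xi_j\le w+r\le\xi_j+\tfrac32r+\tfrac12(4L\eta)\le\xi_j+2\max\{r,4L\eta\}.
$$
If $r\ge1$, as for an empty cell, the outer bounds still hold because $\xi_j\le1\le w+r\le2r$. Multiplying by $p_{t,j}\in(0,B)$ gives (3). ∎

### A.2 Proofs for Section 4

**Proof of Lemma 2.** Put $\gamma=4L\eta+2\sqrt{N\Lambda/H}$, and let $\sigma$ be the least positive integer with $2^{-\sigma}\le\gamma$. Since $\gamma\ge H^{-1/2}\ge2^{-S}$, we have $\sigma\le S$.

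Fix a round with $\mathcal A_{t,1}\ne\emptyset$ and an arm $j^*$ attaining $G_t^*$. We claim that for every $s\le\min\{s_t,\sigma\}$,
$$
j^*\in\mathcal A_{t,s}\qquad\text{and}\qquad
G_{t,j}\ge G_t^*-8B2^{-s}\quad\text{for all }j\in\mathcal A_{t,s}. \tag{5}
$$
This holds for $s=1$ because $0\le G_{t,j}\le B$.

Suppose it holds for some $s<\min\{s_t,\sigma\}$. Step (c) was executed at layer $s$, and $4L\eta<2^{-s}$. So (3) gives $G_{t,j}\le U_{t,s}^j\le G_{t,j}+B2^{1-s}$ on $\mathcal A_{t,s}$. The largest index $M$ on this set therefore satisfies
$$
G_t^*\le U_{t,s}^{j^*}\le M\le G_t^*+B2^{1-s}.
$$
Hence $j^*$ survives, and every survivor $j$ has
$$
G_{t,j}\ge U_{t,s}^j-B2^{1-s}\ge M-B2^{2-s}\ge G_t^*-8B2^{-(s+1)}.
$$
This proves (5).

If $s_t\ge\sigma$, then $j_t\in\mathcal A_{t,\sigma}$, so $\Delta_t\le8B\gamma$.

If $s_t=s<\sigma$, then $\Delta_t\le8B2^{-s}$, and the arm was selected in step (b). Its radius exceeded $2^{-s}$, so its cell held fewer than $2\Lambda4^s$ outcomes. Thus at most $N(2\Lambda4^s+1)\le3N\Lambda4^s$ rounds stop at layer $s$.

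Since $2^s<1/\gamma$ for $1\le s<\sigma$, we conclude that
$$
\sum_{t=1}^H\Delta_t
\le8B\gamma H+24BN\Lambda\sum_{1\le s<\sigma}2^s
\le8B\gamma H+\frac{48BN\Lambda}{\gamma}
\le32BL\eta H+40B\sqrt{NH\Lambda}.\qquad\blacksquare
$$

**Proof of Lemma 3.** Let $z=p_t^*-2\eta$. If $z\le h$, the first inequality follows from $\mathsf{Rev}_t(p_t^*)\le p_t^*$ and $G_t^*\ge0$.

Otherwise $h<z\le B$. The prices $p_{t,j}$ have spacing $h$, with $p_{t,1}\le h/2$ and $p_{t,N}\ge B-h/2$. One of them therefore lies in $[z-h,z)\subset(0,B)$. For that arm,
$$
m_j+\eta\le p_t^*-\hat v(x_t)-\eta\le p_t^*-v^*(x_t).
$$
Monotonicity of $F$ now gives
$$
G_t^*\ge(p_t^*-2\eta-h)\bigl(1-F(p_t^*-v^*(x_t))\bigr)\ge\mathsf{Rev}_t(p_t^*)-2\eta-h.
$$
For the second inequality, use $h=(B+2\|\hat v\|_\infty)/N\le3B/N+2\eta$ and $BL\ge1$. ∎

**Proof of Theorem 1.** The episodes meeting $[T]$ are $k=1,\dots,K$, where $K=\lceil\log_2T\rceil$, and each has $\ell_k<T$. Per-round regret is nonnegative, so we may let the last episode run to its end.

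Consider an episode with a nonempty UCB phase. Then $T_k^e\ge\ell_k^{2/3}\rho^{1/3}$, so with probability at least $1-\delta$ the oracle's error is at most $\eta=(\rho/\ell_k)^{1/3}$. Given this, $\Gamma$ has probability at least $1-\delta$. Both events hold in all such episodes with probability at least $1-2K\delta$, and we assume that they do.

By (4) and Lemmas 2 and 3, the regret of a UCB phase is at most
$$
40B\sqrt{NH\Lambda}+3BH/N+36BL\eta H. \tag{6}
$$
Put $\lambda=\ln(H/\delta)$. From $S\le H$, $N\le2H$ and $\delta<1/2$, we get $\Lambda\le\ln(4H^3/\delta)\le3\lambda$. If $H\ge\lambda$, then $(H/\lambda)^{1/3}\le N\le2(H/\lambda)^{1/3}$. As $40\sqrt6+3<101$, the phase then costs at most
$$
101BH^{2/3}\lambda^{1/3}+36BL\eta H.
$$
If $H<\lambda$, the same bound holds because the phase costs at most $BH$.

Exploration costs at most $B(\ell_k^{2/3}\rho^{1/3}+1)$. Since $H\le\ell_k<T$ and $\ln(T/\delta)>1$, episode $k$ costs at most $BC\ell_k^{2/3}$ in total, where
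$$
C=(1+36L)\rho^{1/3}+102\ln^{1/3}(T/\delta).
$$
Including round $1$,
$$
\mathrm{Reg}(T)\le BC\Bigl(1+\sum_{k=1}^K\ell_k^{2/3}\Bigr)
\le BC\Bigl(1+\frac{(2T)^{2/3}-1}{2^{2/3}-1}\Bigr)\le3BCT^{2/3}.\qquad\blacksquare
$$

### A.3 Proofs for Section 5

**Proof of Corollary 1.** Only Lemma 2 needs a new proof. On $\Gamma$, the selected index is at least $G_t^*$, so (3) gives
$$
\Delta_t\le U_{t,1}^{j_t}-G_{t,j_t}\le2Br_{t,1}^{j_t}+8BL\eta.
$$
At the $i$-th use of an arm, it follows that $\Delta_t\le4B\sqrt{\Lambda/i}+8BL\eta$. For $i\ge2$ this uses $\sqrt{2\Lambda/(i-1)}\le2\sqrt{\Lambda/i}$, and for $i=1$ it holds because $\Delta_t\le B$.

Let $n_j$ be the number of uses of arm $j$. Then $\sum_{i\le n}i^{-1/2}\le2\sqrt n$ and the Cauchy–Schwarz inequality yield
$$
\sum_{t=1}^H\Delta_t\le8B\sqrt\Lambda\sum_{j=1}^N\sqrt{n_j}+8BL\eta H\le8B\sqrt{NH\Lambda}+8BL\eta H,
$$
which implies the bound of Lemma 2. ∎
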